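# Outliers of random matrices with generalised correlations: an elementary approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** One eigenvalue lying away from the bulk of a random spectrum can decide whether a large dynamical system is stable. Baron, Jewell, Ryder and Galla used path integrals to obtain a closed formula for this outlier when matrix elements that share an index are correlated. We give a short, self-contained proof of their formula, with convergence in probability. It applies to every real ensemble with their pair correlations whose higher cumulants obey an explicit decay bound. This class contains the Gaussian ensembles and the non-Gaussian ensembles that they simulated. After subtracting the averaged square of the matrix, one second-moment estimate reduces the problem to a quadratic equation and excludes all further outliers. Their criterion for the absence of an outlier is confirmed when the row–column correlation satisfies $\gamma\ge-1$, and is shown to fail when $\gamma<-1$.

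---

A fixed point of a large dynamical system is lost as soon as one eigenvalue of its Jacobian crosses the imaginary axis. When the interactions are modelled as random [1], one therefore needs to locate the extreme eigenvalues of a random matrix.

If only transpose pairs of elements are correlated, the eigenvalues fill an ellipse [2], and a non-zero mean can detach an outlier from it [3,4]. Baron, Jewell, Ryder and Galla [5] found the position of this outlier when all pairs of elements with a common index are correlated. Their calculation maps the resolvent to a dynamical system, averages a path integral, takes a saddle point and resums a diagrammatic series. It takes for granted that the resolvent is self-averaging and that the centred matrix has no outliers of its own. Related calculations for neural networks [6] bring out the role of the averaged square of the random part.

There is a short cut for the matrices simulated in Ref. [5], which are essentially rank-two perturbations of matrices with independent transpose pairs. Outliers of such perturbations are described by O'Rourke and Renfrew [4]. That route rests on their least-singular-value bound and isotropic law, however, and it needs an independence structure that the general ensemble lacks.

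In this letter we prove the formula of Ref. [5] directly. The main proof uses the matrix determinant lemma, the moment–cumulant formula, Markov's inequality and Rouché's theorem, and no result of random matrix theory. We choose an expansion whose zeroth-order term is the whole answer, so that no diagram has to be evaluated and a crude upper bound suffices.

Several ingredients are borrowed. The determinant reduction is standard [3,4,7]. Our recursion is a version of the Chebyshev recursion for non-backtracking walks [8], and the matrix $Q(t)$ below is modelled on the Ihara–Bass formula [9]. The counting follows the ideas of Füredi and Komlós [10] and Feldheim and Sodin [11]. Cumulant conditions indexed by patterns of indices were used for the semicircle law in Ref. [12].

We now specify the ensemble. Let $a$ be the real $N\times N$ matrix with elements

$$
a_{ij}=-\delta_{ij}+\frac{\mu}{N}+z_{ij},\qquad \langle z_{ij}\rangle=0,\qquad z_{ii}=0, \tag{1}
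$$

where angular brackets denote the ensemble average. The diagonal of $z$ is also omitted in the calculation of Ref. [5]. For distinct $i,j,k$ we require

$$
\begin{gathered}
\langle z_{ij}^2\rangle=\frac{\sigma^2}{N},\qquad \langle z_{ij}z_{ji}\rangle=\frac{\Gamma\sigma^2}{N},\\
\langle z_{ij}z_{ki}\rangle=\frac{\gamma\sigma^2}{N^2},\qquad
\langle z_{ij}z_{ik}\rangle=\frac{r\sigma^2}{N^2},\qquad
\langle z_{ji}z_{ki}\rangle=\frac{c\sigma^2}{N^2}.
\end{gathered} \tag{2}
$$

Elements with no common index are uncorrelated. The constants $\mu,\Gamma,\gamma,r,c$ and $\sigma>0$ may take any values for which such an ensemble exists. Necessarily $|\Gamma|\le1$.

Universality is asserted in Ref. [5] under the informal proviso that higher-order statistics decay fast enough with $N$. We make this precise as follows. Given $k\ge3$ off-diagonal elements, let $v$ be the number of distinct values among their $2k$ indices, and let $\ell$ be the number of values that occur exactly once. We assume that there are constants $C>0$ and $0<\delta\le\frac12$ such that all the joint cumulants satisfy

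$$
|\kappa(z_{i_1j_1},\dots,z_{i_kj_k})|\le k^{Ck}\,N^{\,1-v-\delta(k-\ell)_+}, \tag{3}
$$

where $x_+=\max(x,0)$. No independence is assumed. Section I of the Supplemental Material (SM) verifies this condition for the ensembles of Ref. [5]. It also shows that bounds on the moments of individual elements would not suffice.

The method starts from the averaged square of $z$. Put $u=N^{-1/2}(1,\dots,1)^T$ and $P=uu^T$. Equation (2) gives exactly

$$
D\equiv\langle z^2\rangle=\sigma^2(\Gamma_NI+\gamma_NP), \tag{4}
$$

with $\gamma_N=(1-2/N)\gamma$ and $\Gamma_N=(1-1/N)\Gamma-\gamma_N/N$. For complex $t$, define

$$
Q(t)=I-tz+t^2D,\qquad \omega(t)=-1+\frac1t+\Gamma_N\sigma^2t. \tag{5}
$$

Then $t[\omega(t)I-a]=Q(t)-(\mu t+\gamma_N\sigma^2t^2)P$. Wherever $Q(t)$ is invertible, the determinant lemma therefore gives

$$
t^N\det[\omega(t)I-a]=\det Q(t)\,\Big[1-(\mu t+\gamma_N\sigma^2t^2)\,u^TQ(t)^{-1}u\Big]. \tag{6}
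$$

The term $t^2D$ cancels every contraction of two neighbouring factors of $z$ in the power series of $Q(t)^{-1}$. We prove in SM Section II that what remains is negligible.

**Proposition.** *Assume (1)–(3) and fix $0<\rho<1/\sigma$. With probability tending to one as $N\to\infty$, the matrix $Q(t)$ is invertible for all $|t|\le\rho$. Moreover, $\sup_{|t|\le\rho}|u^TQ(t)^{-1}u-1|\to0$ in probability.*

The bracket in Eq. (6) thus tends to $1-\mu t-\gamma\sigma^2t^2$, and writing $\theta=1/t$ leads to the main result. Let $\mathcal E$ be the filled ellipse centred at $-1$ with real semi-axis $\sigma(1+\Gamma)$ and imaginary semi-axis $\sigma(1-\Gamma)$. It is a segment when $|\Gamma|=1$.

**Theorem.** *Assume (1)–(3). Let $\theta_1,\dots,\theta_q$, where $0\le q\le2$, be those roots of*

$$
\theta^2-\mu\theta-\gamma\sigma^2=0 \tag{7}
$$

*that satisfy $|\theta|>\sigma$, counted with multiplicity. The eigenvalues of $a$ can be labelled so that, in probability as $N\to\infty$,*

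$$
\lambda_j\to-1+\theta_j+\frac{\Gamma\sigma^2}{\theta_j}\notin\mathcal E\quad(j\le q),\qquad
\max_{j>q}\operatorname{dist}(\lambda_j,\mathcal E)\to0. \tag{8}
$$

*In particular:*

*(i) If $|\mu|>\sigma(1-\gamma)$, there is an outlier at*

$$
\lambda_{\rm outlier}=-1+\mu+\frac\mu2\Big(1+\frac\Gamma\gamma\Big)\bigg(\sqrt{1+\frac{4\gamma\sigma^2}{\mu^2}}-1\bigg). \tag{9}
$$

*It is the only outlier unless $|\mu|<\sigma(\gamma-1)$, in which case a second lies on the opposite side of $\mathcal E$.*

*(ii) If $|\mu|\le\sigma(1-\gamma)$ and $\gamma\ge-1$, there is no outlier.*

*(iii) If $\gamma<-1$, there is at least one outlier for every $\mu$.*

At $\gamma=0$, Eq. (9) is read as its limit $-1+\mu+\Gamma\sigma^2/\mu$. At $\mu=0$, its two one-sided limits give the two outliers.

Equation (9) is the central result of Ref. [5], and we obtain it on the whole range claimed there. It describes the rightmost eigenvalue when $\mu>0$ and the leftmost when $\mu<0$. Statement (ii) appears in Ref. [5] without the restriction $\gamma\ge-1$, and (iii) shows that the restriction is necessary.

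In summary, the outliers depend on the disorder only through $\sigma$ and the matrix $\langle z^2\rangle$. The in-row and in-column correlations $r$ and $c$ do not enter this matrix, which explains their absence from Eq. (9). The same subtraction may be useful for block-structured ensembles.

---

# Supplemental Material

## I. Scope of the cumulant condition

### A. Ensembles that satisfy it

There are about $N^v$ cumulants with a given pattern of $v$ distinct indices. Those of size $N^{1-v}$, such as the covariances (2), therefore contribute at the leading order $N$ to the action of Ref. [5]. Condition (3) holds whenever the cumulants of order $k\ge3$ fall below this size by a factor $k^{Ck}N^{-\delta k}$. In particular, it holds for every Gaussian ensemble obeying (2).

The simulations of Ref. [5] use $z_{ij}=b_i+b'_j+w_{ij}$ for $i\neq j$, where the centred pairs $(b_i,b_i')$ and $(w_{ij},w_{ji})$ are all independent. For large $N$, this construction realises any $|\Gamma|<1$, $r,c\ge0$ and $\gamma^2\le rc$, including values $\gamma<-1$.

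Suppose that $Nb_i$, $Nb_i'$ and $\sqrt N\,w_{ij}$ have $k$th absolute moments at most $k^{O(k)}$. This covers the Gaussian, uniform and Bernoulli cases. Expressing cumulants through moments and using Hölder's inequality gives a bound of the same form for their joint cumulants. Cumulants add over independent pairs, so only two kinds of contribution arise.

- A pair $(w_{ij},w_{ji})$ contributes only if $v=2$, and then $\ell=0$. Its contribution is at most $k^{O(k)}N^{-k/2}$, and $k/2\ge1+k/6$ for $k\ge3$.
- A pair $(b_i,b_i')$ contributes only if all $k$ elements carry the index $i$, which happens for at most two values of $i$. Its contribution is at most $k^{O(k)}N^{-k}$. The other $v-1$ values fill the remaining $k$ index slots, so $k\ge\ell+2(v-1-\ell)\ge\ell$. Hence $k\ge v-1+(k-\ell)_+/2$.

Thus (3) holds with $\delta=1/6$.

### B. Why a condition on joint statistics is needed

For $i\ne j$, take $z_{ij}=w_{ij}+3\sigma\xi_i\xi_j/N$. Here the $\xi_i$ are fair signs and $w_{ij}=w_{ji}=\pm(\sigma^2/N-9\sigma^2/N^2)^{1/2}$ with equal probability, all chosen independently.

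Then (2) holds with $\Gamma=1$ and $\gamma=r=c=0$, and every element is $O(N^{-1/2})$. Nevertheless $\xi^Tz\xi/N\to3\sigma$ in probability. The symmetric matrix $a$ therefore has an eigenvalue well beyond $\mathcal E=[-1-2\sigma,-1+2\sigma]$, even when $\mu=0$.

## II. Derivation of the outlier eigenvalues

Rescaling $z$ and $\mu$, and enlarging $C$, we set $\sigma=1$ from now on. We first deduce the Theorem from the Proposition, and then prove the Proposition.

### A. Locating the outliers

Fix $\rho<1$ with $\rho>1/|\theta_j|$ for all $j\le q$. For large $N$ we have $|\Gamma_N|\rho^2<1$. The Joukowski map $\omega(t)$ is then a conformal bijection from $0<|t|<\rho$ onto the exterior of the ellipse with centre $-1$ and semi-axes $1/\rho\pm\Gamma_N\rho$.

By the Proposition, with probability tending to one, $\det Q(t)$ has no zero in $|t|\le\rho$. The eigenvalues outside this ellipse then correspond, with multiplicity, to the zeros in $|t|<\rho$ of the bracket in Eq. (6).

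The bracket is analytic and converges uniformly on $|t|\le\rho$, in probability, to $1-\mu t-\gamma t^2$. The zeros of this polynomial in $|t|\le\rho$ are exactly the $1/\theta_j$. By Rouché's theorem, the bracket has exactly $q$ zeros there with probability tending to one, and they converge to the $1/\theta_j$. Since $\rho$ can be taken arbitrarily close to $1$, Eq. (8) follows.

### B. The closed formula and its range

Write $f(\theta)=\theta^2-\mu\theta-\gamma$, so that $f(\pm1)=1-\gamma\mp\mu$. Changing the sign of $\mu$ changes the signs of the roots, so we may take $\mu\ge0$.

If $\mu>1-\gamma$, then $f(1)<0$. The roots are real and lie on either side of $1$. The larger is $\theta_+=\frac12\big(\mu+\sqrt{\mu^2+4\gamma}\big)$. For $\gamma\ne0$ it satisfies $1/\theta_+=(\theta_+-\mu)/\gamma$, whence

$$
-1+\theta_++\frac{\Gamma}{\theta_+}=-1+\mu+\Big(1+\frac\Gamma\gamma\Big)(\theta_+-\mu).
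$$

This is Eq. (9). For $\gamma=0$ we simply have $\theta_+=\mu$. The smaller root lies below $-1$ exactly when $f(-1)<0$, that is, when $\mu<\gamma-1$. This proves (i).

The product of the roots is $-\gamma$, which gives (iii). In case (ii) we have $f(\pm1)\ge0$ and $|\gamma|\le1$. If one root had modulus above $1$, the other would have modulus below $1$. Both would then be real, and $f$ would be negative at $1$ or at $-1$. This contradiction proves (ii).

### C. Inverting $Q(t)$

The Taylor coefficients of $Q(t)^{-1}$ at $t=0$ obey

$$
U_0=I,\qquad U_1=z,\qquad U_{n+1}=zU_n-DU_{n-1}. \tag{S1}
$$

Let $L=\lceil(\ln N)^2\rceil$. We show in Sections II D–F that, for large $N$ and all $1\le n\le L$,

$$
\big\langle(u^TU_nu)^2\big\rangle\le N^{-\delta/2},\qquad \big\langle\|U_n\|^2\big\rangle\le N^2, \tag{S2}
$$

where $\|\cdot\|$ is the operator norm.

These bounds imply the Proposition. Put $S(t)=\sum_{n<L}t^nU_n$. The recursion gives

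$$
Q(t)S(t)=I-R(t),\qquad R(t)=t^LU_L-t^{L+1}DU_{L-1}.
$$

By Markov's inequality, with probability at least $1-L/N^2$ we have $\|U_n\|\le N^2$ for all $n\le L$. On this event, $\|S\|\le LN^2$ and $\|R\|\le(1+\|D\|)\rho^LN^2$ for all $|t|\le\rho$.

Now $\|D\|$ is bounded, and $\rho^L$ decays faster than any power of $N$. Hence $Q$ is invertible, $Q^{-1}=S(I-R)^{-1}$, and $\|Q^{-1}-S\|\to0$ uniformly in $|t|\le\rho$. Finally,

$$
\Big\langle\sup_{|t|\le\rho}|u^TS(t)u-1|\Big\rangle\le\sum_{1\le n<L}\big\langle|u^TU_nu|\big\rangle\le LN^{-\delta/4}\to0.
$$

It remains to prove (S2).

### D. Cancellation of neighbouring pairs

By (S1), $U_n$ is the sum of all products obtained from the $n$-fold product $zz\cdots z$ by replacing some disjoint pairs of neighbouring factors by $-\langle zz\rangle$.

Expand $(U_n)_{i_0i_n}(U_n)_{j_0j_n}$ as a sum over two walks $i_0,\dots,i_n$ and $j_0,\dots,j_n$. Each of the $2n$ *steps* carries an element of $z$. It joins two different indices, because $z_{ii}=0$.

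Average the unreplaced factors using the moment–cumulant formula. Up to sign, each term is then $\prod_{B\in\pi}\kappa_B$. Here $\pi$ is a partition of the steps into *blocks*, and $\kappa_B$ is the joint cumulant of the elements in the block $B$.

Suppose that $h\ge1$ blocks of $\pi$ consist of exactly two consecutive steps of one walk. Any subset of these blocks may have come from replaced pairs, so the total coefficient of $\pi$ is $(1-1)^h=0$. Blocks of size one vanish too. Call $\pi$ *allowed* if it has no block of either kind. Then

$$
\big\langle(U_n)_{i_0i_n}(U_n)_{j_0j_n}\big\rangle=\sum_{\text{inner indices}}\ \sum_{\pi\text{ allowed}}\ \prod_{B\in\pi}\kappa_B.
$$

Summing over the four end indices as well, define

$$
T_n=\frac1{N^2}\sum_{\text{all indices}}\ \sum_{\pi\text{ allowed}}\ \prod_{B\in\pi}|\kappa_B|. \tag{S3}
$$

We have $\langle(u^TU_nu)^2\rangle\le T_n$ and $\langle\|U_n\|^2\rangle\le\sum_{ij}\langle(U_n)_{ij}^2\rangle\le N^2T_n$. It therefore suffices to show that $T_n\le N^{-\delta/2}$.

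### E. The size of a diagram

Call the $2n+2$ positions along the walks *visits*, and call the distinct index values *sites*. A *diagram* is an allowed partition together with the information of which visits are to the same site. A diagram with $V$ sites accounts for at most $N^V$ terms of (S3).

For each block, define $k_B,v_B,\ell_B$ as in (3). Call a block *simple* if $k_B=v_B=2$, so that its two steps join the same two sites. Set

$$
(x_B,\phi_B)=\begin{cases}(v_B-2,\ 0),&k_B=2,\\[2pt] \big(k_B-2,\ (k_B-\ell_B)_+\big),&k_B\ge3.\end{cases}
$$

A simple block has $x_B=0$ and $|\kappa_B|\le N^{1-v_B}$. Every other block has $k_B\le3x_B$ and $|\kappa_B|\le k_B^{Ck_B}N^{1-v_B-\delta\phi_B}$, once $C$ is enlarged to cover $\gamma$, $r$ and $c$.

Let $d_i\ge1$ be the number of blocks touching site $i$, plus the number of the four walk ends located at $i$. The *excess* of the diagram is the integer

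$$
X=\sum_i(d_i-2)_++\sum_Bx_B.
$$

The non-simple blocks contain at most $3X$ steps in total. The contribution of the diagram to $T_n$ is therefore at most

$$
(2n)^{3CX}N^{-g-\delta\sum_B\phi_B},\qquad g=\sum_B(v_B-1)-V+2.
$$

We need two lower bounds on $g$.

First, $g\ge0$. To see this, merge the sites of each block in turn. Block $B$ lowers the number of classes of sites by at most $v_B-1$. We start with $V$ classes and finish with at most two, since each walk is connected.

Second, $2g+\sum_B\phi_B\ge X$. A site with $d_i=1$ holds no walk end, and is entered and left by steps of a single block. That block contains the site at least twice, and it has $k_B\ge3$ because $\pi$ is allowed. So if $p_B$ counts the sites of $B$ with $d_i=1$, then $p_B=0$ when $k_B=2$, and $v_B-p_B\ge\ell_B$ always. In both cases $v_B-p_B-2\ge x_B-\phi_B$. Using $\sum_id_i=\sum_Bv_B+4$, we find

$$
\begin{aligned}
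2g&=\sum_i(d_i-2)+\sum_B(v_B-2)\\
&=\sum_i(d_i-2)_++\sum_B(v_B-p_B-2)\ \ge\ X-\sum_B\phi_B.
\end{aligned}
$$

Since $\delta\le\frac12$, the two bounds give $g+\delta\sum_B\phi_B\ge\delta\big(2g+\sum_B\phi_B\big)\ge\delta X$. A diagram of excess $X$ thus contributes at most

$$
\big[(2n)^{3C}N^{-\delta}\big]^X. \tag{S4}
$$

### F. The number of diagrams

Call a site *regular* if $d_i=2$ and only simple blocks touch it. Each visit has two sides, and each side is either a step or a walk end. Suppose that site $i$ has $m_i$ visits, touches $s_i$ simple blocks, holds $e_i$ walk ends, and touches $y_i$ steps of non-simple blocks. Counting sides gives

$$
2m_i=2s_i+e_i+y_i.
$$

At a regular site, $y_i=0$, $s_i\ge1$ and $s_i+e_i=2$. Since $e_i$ is even, $e_i=0$. A regular site therefore has exactly two visits, and the four adjacent steps form two simple blocks.

At an irregular site, either $d_i\ge3$ or $y_i\ge1$, because a site with $d_i=1$ touches a non-simple block. Hence $m_i\le d_i+y_i\le3[(d_i-2)_++y_i]$. As $\sum_iy_i\le6\sum_Bx_B$, there are at most $18X$ visits to irregular sites. The walk ends are among them, so $X\ge1$.

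For each visit to an irregular site, record:

1. its position;
2. the position of the first visit to the same site;
3. if a step leaves it, the next step in that step's block, in cyclic order;
4. if that block is simple, whether its two steps are parallel or antiparallel.

This record determines the diagram. Follow each walk from its start. Steps that leave irregular sites, which include all steps of non-simple blocks, are covered by the record. Suppose now that step $s$ enters a regular site, and that we already know its partner $s'$ and their relative direction.

- If they are parallel, $s'$ ends at the other visit to this site. The two remaining steps at the site are $s+1$ and $s'+1$, so these form a parallel simple block.
- If they are antiparallel, $s'$ starts at this site. It starts at the other visit, since $s'\ne s+1$ in an allowed partition. So $s+1$ and $s'-1$ form an antiparallel simple block.

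In either case we learn both the other visit and the block of the next step. By induction, we recover all blocks and all sites.

Each entry of the record takes at most $(4n)^4$ values. Padding the record to length $18X$ by repeating its last entry, we see that there are at most $(4n)^{72X}$ diagrams of excess $X$. Together with (S4), this gives

$$
T_n\le\sum_{X\ge1}\big[(4n)^{72+3C}N^{-\delta}\big]^X\le N^{-\delta/2}
$$

for all $1\le n\le L$ once $N$ is large. This proves (S2), and with it the Proposition and the Theorem. ∎

## III. The bulk spectrum

This section is not used above. A secondary finding of Ref. [5], obtained with replicas, is that the bulk does not depend on $\mu,\gamma,r,c$. We prove the corresponding statement for the regularised potential

$$
\Phi_\epsilon(\omega)=-\frac1N\Big\langle\ln\det\big[(\omega I-a)^\dagger(\omega I-a)+\epsilon I\big]\Big\rangle.
$$

*Under (1)–(3), for fixed $\omega\in\mathbb C$ and $\epsilon>0$, the potential has a limit that depends on the ensemble only through $\sigma$ and $\Gamma$.* We do not prove that the limits $\epsilon\to0$ and $N\to\infty$ commute, and so make no claim about the unregularised density inside $\mathcal E$.

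Mirsky's inequality [13] states that the ordered singular values of two matrices differ in total by at most the trace norm of their difference. The function $s\mapsto\ln(s^2+\epsilon)$ is Lipschitz and $\mu P$ has trace norm $|\mu|$, so we may take $\mu=0$.

The moments of the averaged spectral distribution of $(\omega I-a)^\dagger(\omega I-a)$ are then linear combinations of $N^{-1}\langle\operatorname{Tr}W\rangle$, where $W$ is a word of fixed length $K$ in $z$ and $z^T$. Expand in diagrams on one closed walk, now permitting every partition without singletons. Each diagram contributes $O(N^{-g'-\delta\sum_B\phi_B})$. Here $g'=\sum_B(v_B-1)-V+1\ge0$ is the number of independent cycles in the connected graph that joins each block to its sites.

If $g'=0$, this graph is a tree. The closed walk crosses each of its edges an even number of times, so every $\ell_B$ is zero. Blocks of size two are then simple, and larger blocks have $\phi_B>0$. Only trees of simple blocks survive as $N\to\infty$. They correspond to rooted plane trees with $K/2$ edges, so there are at most $2^K$ of them. Each contributes a product of factors $1$ and $\Gamma$ in the limit.

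The limiting moments thus depend only on $\Gamma$ and $\omega$. They grow at most exponentially, so the distributions converge weakly to the law that they determine. Bounded second moments make $\ln(x+\epsilon)$ uniformly integrable, and the claim follows. ∎

## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] V. L. Girko, Theory Probab. Appl. **30**, 677 (1986); H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988).

[3] T. Tao, Probab. Theory Relat. Fields **155**, 231 (2013).

[4] S. O'Rourke and D. Renfrew, *Low rank perturbations of large elliptic random matrices*, arXiv:1309.5326.

[5] J. W. Baron, T. J. Jewell, C. Ryder and T. Galla, *Eigenvalues of random matrices with generalised correlations: a path integral approach*, arXiv:2108.06225.

[6] Y. Shao, D. Dahmen, S. Recanatesi, E. Shea-Brown and S. Ostojic, *Identifying the impact of local connectivity patterns on dynamics in excitatory-inhibitory networks*, arXiv:2411.06802.

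[7] F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

[8] S. Sodin, *Random matrices, non-backtracking walks, and orthogonal polynomials*, arXiv:math-ph/0703043.

[9] H. Bass, Int. J. Math. **3**, 717 (1992).

[10] Z. Füredi and J. Komlós, Combinatorica **1**, 233 (1981).

[11] O. N. Feldheim and S. Sodin, Geom. Funct. Anal. **20**, 88 (2010).

[12] T. Krajewski, A. Tanasa and D. L. Vu, *Wigner law for matrices with dependent entries – a perturbative approach*, arXiv:1609.01873.

[13] L. Mirsky, Q. J. Math. **11**, 50 (1960).
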